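# Non-crossing Brownian bridges above a concave wall: effective fermions and the range of validity of the Airy determinant

Claude

*Autonomous unpublished manuscript*

**Abstract.** A moving wall can force Brownian particles into a state with fermionic statistics. We consider $N$ non-crossing Brownian bridges above the wall $Wg(t)$, where $g$ is concave, and is smooth with $g''<0$ near a fixed observation time. We allow $N$ to grow with $W$. For $N\le W^{2-\varepsilon}$, we prove that the joint law of all $N$ distances to the wall at that time is asymptotically equal, in total variation, to the ground-state law of free fermions in an explicit potential. Under one non-degeneracy condition, satisfied by the semicircle, the Airy determinant of Gautié and Smith is accurate in this range if and only if $N=o(W^{4/5})$, and we compute the crossover exactly. Successive corrections to the potential are accurate for $N=o(W^{8/7})$, $N=o(W^{4/3})$, and so on. When $N\to\infty$ in the same range, the top particle has Tracy–Widom fluctuations around an explicit centering.

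## I. Introduction

A Brownian bridge forced over a high obstacle stays close to it, and its distance to the obstacle is not Gaussian. Ferrari and Spohn [1] proved that, for circular and parabolic obstacles, the rescaled distance has a limiting density given by a squared Airy function. They also indicated the extension to other shapes. The same law arises for a random walk with an area tilt [2]. Ott and Velenik [3] established the corresponding exponents for one random walk above a general concave floor.

Gautié and Smith [4] considered $N$ non-crossing bridges above a semicircle of amplitude $W$. A mapping specific to that shape expresses the mid-time law through fermions in a harmonic potential with a hard wall. Letting $W\to\infty$ at fixed $N$, they obtained a squared determinant of Airy functions, and they conjectured that it holds for all walls with $g''<0$. This determinant is the stationary law of the Dyson Ferrari–Spohn diffusion, which Ioffe, Velenik and Wachtel [5] derived for a fixed number of area-tilted walks. Ferrari and Shlosman [6] and Dimitrov and Serio [7] then sent $N\to\infty$ in that diffusion and obtained Airy statistics at its edge.

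These results take the two limits one after the other. Here we take them together and control the entire $N$-particle law at one time. Theorem 1 proves the conjecture of [4] for walls that are smooth near the observation time, with error $O(N^{5/3}W^{-4/3})$, and gives corrections to every order. For $N\le W^{2-\varepsilon}$, Theorem 2 finds the exact error of each approximation whose next correction is nonzero, and Theorem 3 describes the top particle. The exponent 2 is a natural limit: at $N\asymp W^2$, the width $\sqrt N$ of the system without a wall is comparable to the height of the wall.

Section II defines the model and states the results. Section III proves Theorem 1. Section IV uses the determinantal structure to prove Theorems 2 and 3, and Section V lists open questions.

## II. Presentation of the model and results

### A. Definition of the problem

By Brownian scaling we take the duration to be $1$ and the Brownian motions to be standard. The following assumption is in force throughout.

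**Assumption.** The function $g$ is continuous and concave on $[0,1]$, with $g(0)=g(1)=0$. It is $C^\infty$ near a fixed $\tau\in(0,1)$, and $g''(\tau)<0$.

Choose times $t_-\in[0,\tau/2]$ and $t_+\in[(1+\tau)/2,1]$. At each of them, choose $N$ distinct endpoints whose heights above the wall lie in $(0,\varepsilon_0W]$. The constant $\varepsilon_0=\varepsilon_0(g,\tau)>0$ is fixed in Section III D. Join the endpoints in order by independent Brownian bridges, conditioned on
$$Wg(t)<A_1(t)<\dots<A_N(t),\qquad t_-\le t\le t_+ .$$
Let $R$ be the joint law of the distances $x_i=A_i(\tau)-Wg(\tau)$, and let $d$ denote total variation distance.

All results are uniform in these boundary data. They also hold for bridges pinned at the origin, defined as any weak limit in which $t_-\to0$, $t_+\to1$ and the endpoints tend to $0$. Indeed, Theorem 1 passes to the limit by lower semicontinuity of $d$, and the other proofs use $R$ only through Theorem 1. This includes the regularization of [4].

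### B. The effective fermion system

Set
$$k(t)=-g''(t),\quad \ell=k^{-1/3},\qquad \hbar=\frac1N,\quad \eta=\Big(\frac N{W^2}\Big)^{1/3},\quad z=\eta^2,\qquad x=Wz\,y .$$
For functions of $(t,y)$, a prime denotes $\partial_y$. Consider formal series $w=\sum_{n\ge0}z^nw_n(t,y)$ and $v=\sum_{n\ge0}z^nv_n(t,y)$ satisfying
$$w'=-k+z(\partial_tv+vv'),\qquad \partial_tw+vw'+2v'w=0,\qquad \frac1\pi\int\sqrt{2w}\,dy=1. \tag{1}$$
The integral runs from $0$ to the first zero of $w$. These are the imaginary-time Euler equations for the density $\sqrt{2w}/\pi$, familiar from the work of Matytsin [8] and Abanov [9].

Lemma 1 below solves (1) by an explicit recursion, with $w_n$ and $v_n$ polynomials in $y$ of degree at most $n+1$. The first terms are
$$w_0=\mu_0-ky,\qquad v_0=\frac{\ell'}{\ell}y,\qquad w_1=\frac{\ell''}{2\ell}\Big(y^2-\frac{8L^2}{15}\Big), \tag{2}$$
where $\mu_0=\frac12(3\pi k)^{2/3}$ and $L=\mu_0/k$. Outside Section III, all these quantities are evaluated at $t=\tau$.

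Fix a smooth function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
$$P_n(y)=w_n(\tau,0)-w_n(\tau,y),\qquad V_m(y)=ky+\chi(\eta y)\sum_{n=1}^{m-1}z^nP_n(y).$$
Let $\psi_1,\psi_2,\dots$ be the normalized eigenfunctions of $-\frac{\hbar^2}2\partial_y^2+V_m$ on $(0,\infty)$ with a Dirichlet condition, in order of increasing energy. Let $R_m$ be the law of $\vec x=Wz\vec y$ when $\vec y$ has density $\det[\psi_i(y_j)]_{i,j\le N}^2$ on $\mathcal C=\{0<y_1<\dots<y_N\}$.

In particular, $R_1$ is the Airy determinant of [4]:
$$R_1(\vec x)=\frac{(2Wk)^{N/3}}{\prod_{i\le N}\operatorname{Ai}'(\alpha_i)^2}\,\det\Big[\operatorname{Ai}\big(\alpha_i+(2Wk)^{1/3}x_j\big)\Big]^2,$$
where $0>\alpha_1>\alpha_2>\cdots$ are the zeros of $\operatorname{Ai}$.

### C. Results

**Theorem 1.** For every $m\ge1$ there is $C=C(g,\tau,m,\chi)$ such that, for all $N\ge1$ and $W>0$,
$$d(R,R_m)\le C\,(N\eta^{2m}+\eta^3).$$

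Thus $d(R,R_m)\to0$ when $N=o(W^{4m/(2m+3)})$. The exponents $\frac45,\frac87,\frac43,\dots$ increase to $2$, so a single $m$ serves for all $N\le W^{2-\varepsilon}$.

To state the sharp result, put $\omega=\pi k/\sqrt{2\mu_0}$ and
$$\hat f(n)=\frac1\pi\int_0^\pi f\big(Y(\varphi)\big)\cos(n\varphi)\,d\varphi,\qquad Y(\varphi)=\frac{L\,\varphi(2\pi-\varphi)}{\pi^2}.$$

**Theorem 2.** Fix $\varepsilon>0$ and $m\ge1$, and suppose $P_m\not\equiv0$. As $W\to\infty$, uniformly in $1\le N\le W^{2-\varepsilon}$,
$$d(R,R_m)=\operatorname{erf}\big(c_mN\eta^{2m}\big)+o(1),\qquad c_m=\frac1\omega\Big(\sum_{n\ge1}\frac{\hat P_m(n)^2}{2n}\Big)^{1/2}>0 .$$
In particular, if $\ell''(\tau)\ne0$, then
$$d(R,R_1)=\operatorname{erf}\left(\frac{3^{8/3}}{\pi^{10/3}}\sqrt{\frac{\zeta(9)}2}\;\ell^3|\ell''|\;\frac{N^{5/3}}{W^{4/3}}\right)+o(1). \tag{3}$$

For the semicircle $g=\sqrt{t(1-t)}$, one has $\ell^3\ell''=-4^{1/3}$ at every $\tau$. The argument of erf in (3) is then about $0.463\,N^{5/3}W^{-4/3}$. The condition $P_m\not\equiv0$ is generic for every $m$, as shown after Lemma 1.

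**Theorem 3.** Let $N,W\to\infty$ with $N\le W^{2-\varepsilon}$, and fix $m$ such that $N\eta^{2m}\to0$. Let $L_m$ be the zero of $\sum_{n<m}z^nw_n(\tau,\cdot)$ near $L$. Then
$$(2Wk)^{1/3}\,(x_N-WzL_m)$$
converges in law to the GUE Tracy–Widom distribution. If $\ell''(\tau)\neq0$, the same conclusion holds with the uncorrected centering $WzL$ if and only if $N=o(W)$.

For the semicircle at $\tau=1/2$, $WzL$ is the edge position given in [4].

## III. Detailed derivation

We first treat smooth walls with specially chosen random endpoints, by an adiabatic estimate that is uniform in $N$. A comparison argument then gives the general case. Theorem 1 is trivial when $\eta$ is bounded away from zero, so we assume that $\eta$ is small. Constants $c,C>0$ never depend on $N$ or $W$.

We write $f=O_*(\delta)$ if $f$ and each of its partial derivatives in $(t,y)$ are bounded by $C\delta(1+y)^p$, with $C$ and $p$ depending on the derivative. Note that $\chi(\eta y)=1+O_*(\eta^n)$ for every $n$.

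### A. Construction of the effective potential

**Lemma 1.** Let $k(t)$ be smooth and positive. Then (1) has a unique formal solution in which $w_n,v_n$ are polynomials in $y$ of degree at most $n+1$, with coefficients smooth in $t$. The coefficients at time $t$ depend only on the germ of $k$ at $t$. Moreover, $v_n(t,0)=0$.

*Proof.* The first and third equations give $w_0=\mu_0-ky$. For $n\geq1$, suppose that $w_i,v_i$ are known for $i<n$. The first equation gives
$$w_n'=\partial_tv_{n-1}+\sum_{i+j=n-1}v_iv_j',$$
which has degree at most $n$.

For small $z$, the truncation $\bar w=\sum_{i\le n}z^iw_i$ has a simple zero $\bar L(t,z)$ near $L$. Substituting $y=\bar Ls$ and factoring out $\sqrt{1-s}$ shows that
$$M(t,z)=\frac1\pi\int_0^{\bar L}\sqrt{2\bar w}\,dy$$
is smooth. Its $z^n$ coefficient is affine in $w_n(t,0)$, with slope $\pi^{-1}\int_0^L(2w_0)^{-1/2}dy>0$. The third equation therefore fixes $w_n(t,0)$.

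For $n\ge0$, the second equation at order $z^n$ prescribes $v_nw_0'+2v_n'w_0$ as a known polynomial of degree at most $n+1$. The map $f\mapsto fw_0'+2f'w_0$ sends $w_0^i$ to $-(2i+1)k\,w_0^i$, so it is invertible on such polynomials. This determines $v_n$. Every step is local in $t$.

Finally, let $\bar v=\sum_{i\le n}z^iv_i$. Since $M=1+O(z^{n+1})$ is smooth, we have $\partial_tM=O(z^{n+1})$. The second equation also gives
$$\pi\,\partial_tM=-\int_0^{\bar L}\big(\bar v\sqrt{2\bar w}\big)'dy+O(z^{n+1})=\bar v(t,0)\sqrt{2\bar w(t,0)}+O(z^{n+1}).$$
Thus $\bar v(t,0)=O(z^{n+1})$. It is a polynomial in $z$ of degree at most $n$, so it vanishes. ∎

Let $a_n,b_n$ be the coefficients of $y^{n+1}$ in $w_n,v_n$. Then $a_0=-k$ and
$$(2n+3)k\,b_n=\partial_ta_n+\cdots,\qquad (n+2)a_{n+1}=\partial_tb_n+\cdots,$$
where the omitted terms contain only lower derivatives of $k$. Hence $a_m(\tau)$ is affine in $g^{(2m+2)}(\tau)$ with nonzero slope. Given the lower derivatives, at most one value of $g^{(2m+2)}(\tau)$ makes $P_m$ vanish.

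### B. Fermions in an almost linear potential

Let $k$ lie in a compact subset of $(0,\infty)$. Call a smooth potential $V$ *admissible* if $V(0)=0$, $V-ky$ has compact support, and $|V'-k|\le C\eta$. Each $V_m$ is admissible.

Let $E_j,\psi_j$ be the Dirichlet eigenvalues and normalized eigenfunctions of $H=-\frac{\hbar^2}2\partial_y^2+V$, with $\psi_j'(0)>0$. The eigenvalues are simple, and the eigenfunctions are Airy functions for large $y$. This justifies the integrations by parts and parameter derivatives below. Write $f_{lj}=\int f\psi_l\psi_j$.

Let $\Phi=\pm\det[\psi_i(y_j)]_{i,j\le N}$ be the positive normalized Dirichlet ground state on $\mathcal C$. Its spectral gap is $\gamma=E_{N+1}-E_N$. For $j\le N<l$, let $\Phi_j^l$ be obtained by replacing $\psi_j$ with $\psi_l$. These states are orthonormal. For $F=\sum_if(y_i)$, multilinearity gives
$$\big(F-\langle\Phi,F\Phi\rangle\big)\Phi=\sum_{j\le N<l}f_{lj}\Phi_j^l,\qquad \sigma(f)^2:=\operatorname{Var}_{\Phi^2}F=\sum_{j\le N<l}f_{lj}^2. \tag{4}$$
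Along a family $V+\theta U$, first-order perturbation theory gives
$$\partial_\theta E_j=U_{jj},\qquad \partial_\theta\Phi=-\sum_{j\le N<l}\frac{U_{lj}}{E_l-E_j}\Phi_j^l. \tag{5}$$

**Lemma 2.** The following hold for admissible potentials and all $N\ge1$.

(a) We have $E_j=(1+O(\eta))(\hbar^2k^2/2)^{1/3}|\alpha_j|$ and
$$(1-C\eta)\frac{E_j}{E_{j+1}}\le\frac{\sqrt{2E_j}}{\pi\hbar k}(E_{j+1}-E_j)\le1+C\eta .$$
In particular, $E_{2N}\le C$ and $\gamma\ge c\hbar$.

(b) For $j\le2N$, $\int e^{2y}\psi_j^2\le C$.

(c) If $f'=O_*(\delta)$, then $\sum_{j\le N<l}(E_l-E_j)f_{lj}^2\le C\hbar\delta^2$ and $\sigma(f)\le C\delta$.

(d) If two admissible potentials with the same $k$ differ by $O_*(\delta)$, their laws $\Phi^2$ are within distance $CN\delta$, and their energies $E_N$ differ by at most $C\delta$.

*Proof.* (a) The first assertion follows by min–max from $V=(k+O(\eta))y$.

For the spacing, let $\psi$ be the decaying solution of $H\psi=E\psi$, with no boundary condition, chosen smoothly in $E$. Integrating the derivatives of $\frac{\hbar^2}2\psi'^2+(E-V)\psi^2$ and of the Wronskian of $\psi$ and $\partial_E\psi$ gives
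$$\frac{\hbar^2}2\psi'(0)^2+E\psi(0)^2=\int V'\psi^2,\qquad \frac{\hbar^2}2\big(\psi\,\partial_E\psi'-\psi'\partial_E\psi\big)(0)=\int\psi^2. \tag{6}$$
For $E\in[E_j,E_{j+1}]$, write $(\sqrt{E_j}\,\psi(0),\hbar\psi'(0)/\sqrt2)=r(\cos\vartheta,\sin\vartheta)$. By (6),
$$\partial_E\vartheta=\frac{\sqrt{2E_j}}{\hbar r^2}\int\psi^2,\qquad \frac{E_j}{E_{j+1}}\int V'\psi^2\le r^2\le\int V'\psi^2 .$$
The angle increases by exactly $\pi$ between consecutive eigenvalues, which proves the spacing bounds. The last assertions follow from $|\alpha_j|=(3\pi j/2)^{2/3}(1+O(1/j))$.

(b) Use the identity
$$\langle f\psi_j,(H-E_j)f\psi_j\rangle=\frac{\hbar^2}2\int f'^2\psi_j^2 \tag{7}$$
with $f=e^y$. It gives $\int(V-E_j-\hbar^2/2)e^{2y}\psi_j^2\le0$. The claim follows because $V\ge ky/2$ and $E_j\le C$.

(c) The left side of (7) equals $\sum_l(E_l-E_j)f_{lj}^2$. Sum over $j\le N$. The terms with $l\le N$ cancel in pairs, and by (b) the right side is at most $CN\hbar^2\delta^2$. Dividing by $\gamma$ bounds $\sigma(f)^2$.

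(d) Interpolate linearly between the potentials. By (5), (b) and (c), we have $|\partial_\theta E_N|\le C\delta$ and $\|\partial_\theta\Phi\|\le C\delta/\gamma$. Finally, $d(\Phi_0^2,\Phi_1^2)\le\|\Phi_0-\Phi_1\|$. ∎

### C. Mapping to an adiabatic problem

In this subsection the wall profile $g$ is any smooth function on $[0,1]$ with $k=-g''>0$. Extend $k$ to a smooth positive function on $[-1,1]$ that is constant near $-1$.

As in [1], subtract the wall from the paths. By the Cameron–Martin formula and an integration by parts, the distances are non-crossing positive Brownian bridges weighted by $\exp(-W\int k\sum_ix_i\,dt)$. In the variable $y$, their Feynman–Kac kernel $\mathcal U_{s,t}$ is the Dirichlet propagator on $\mathcal C$ of
$$\eta\hbar\,\partial_t\Psi=\sum_i\Big(\frac{\hbar^2}2\partial_{y_i}^2-k(t)y_i\Big)\Psi. \tag{8}$$

We remove the collective motion by a gauge transformation. This is an imaginary-time form of the fast-forward construction of [10, 11], with the velocity taken from (1). From now on, $v$ and $w$ denote the functions defined by
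$$S=\chi(\eta y)\sum_{n<m}z^n\int_0^yv_n,\qquad v=S',\qquad V=ky-z\big(\partial_tS+\tfrac12v^2\big),$$
$$\mu(t)=\sum_{n<m}z^nw_n(t,0),\qquad w=\mu-V .$$
On the support of $S$ we have $y\le2/\eta$, $|v|+|\partial_tv|\le C(1+y)$ and $|v'|\le C$. Hence $V(t,\cdot)$ is admissible.

By Lemma 1, $v(t,0)=0$ and $w=\sum_{n<m}z^nw_n+O_*(z^m)$. It follows that
$$\Gamma:=\partial_tw+vw'+2v'w=O_*(z^m),\qquad v''=O_*(z),\qquad V(\tau,\cdot)=V_m+O_*(z^m). \tag{9}$$

Let $H,E_j,\psi_j,\Phi$ refer to $V(t,\cdot)$, and put
$$D=\partial_t+v\,\partial_y+\tfrac12v'.$$
On $N$-particle functions, the spatial part of $D$ is summed over the particles. That part is antisymmetric in $L^2$, so $\langle\Phi,D\Phi\rangle=0$. The key estimate says that the flow $v$ nearly transports the whole ground state.

**Lemma 3.** Uniformly in $t$,
$$|E_N-\mu|\le C(\hbar+z^m),\qquad \|D\Phi\|\le C(Nz^m+z).$$

*Proof.* With $\{\cdot,\cdot\}$ denoting the anticommutator,
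$$\big[v\partial_y+\tfrac12v',\partial_y^2\big]=-\{v',\partial_y^2\}+\tfrac12v'''.$$
Since $\frac{\hbar^2}2\partial_y^2=-w-(H-\mu)$, this yields
$$[D,H]=\partial_t\mu-\Gamma-\frac{\hbar^2}4v'''-\{v',H-\mu\}.$$
Apply $D$ to $(H-E_j)\psi_j=0$ and pair with $\psi_l$. There is no boundary term, because $v(t,0)=0$ makes $D\psi_j$ vanish at $0$. We obtain
$$(E_l-E_j)\langle\psi_l,D\psi_j\rangle-\delta_{lj}\,\partial_t(E_j-\mu)=\Gamma_{lj}+\frac{\hbar^2}4(v''')_{lj}+(E_l+E_j-2\mu)(v')_{lj}. \tag{10}$$

First take $l=j=N$ and put $\Delta=E_N-\mu$. By (9) and Lemma 2(b),
$$|\partial_t\Delta|\le C(|\Delta|+z^m+\hbar^2).$$
Near $t=-1$ the function $k$ is constant, so $S=0$, $V=ky$ and $\mu=\mu_0$. The asymptotics of $\alpha_N$ give $|\Delta(-1)|\le C\hbar$. Grönwall's inequality proves the first claim.

Next take $j\le N<l$. Then $|E_l+E_j-2\mu|\le E_l-E_j+2|\Delta|$. Also $D\Phi=\sum_{j\le N<l}\langle\psi_l,D\psi_j\rangle\Phi_j^l$. Hence (10) gives
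$$\|D\Phi\|\le\frac{\sigma(\Gamma)+\hbar^2\sigma(v''')}{\gamma}+\Big(1+\frac{2|\Delta|}\gamma\Big)\sigma(v').$$
By (9) and Lemma 2(c), $\sigma(\Gamma)\le Cz^m$ and $\sigma(v')+\sigma(v''')\le Cz$. Since $\gamma\ge c/N$, the second claim follows. ∎

Define the *prepared ensemble* by drawing the endpoints $(\vec y^{\,-},\vec y^{\,+})$ with density proportional to
$$F_-(\vec y^{\,-})\,\mathcal U_{t_-,t_+}(\vec y^{\,-},\vec y^{\,+})\,F_+(\vec y^{\,+}),\qquad F_\pm(\vec y)=e^{\pm\eta N\sum_iS(t_\pm,y_i)}\,\Phi(t_\pm,\vec y),$$
and joining them by conditioned bridges.

**Lemma 4.** At every $t\in[t_-,t_+]$, the law of $\vec y$ in the prepared ensemble is within distance $C(N\eta^{2m+1}+\eta^3)$ of $\Phi(t)^2$.

*Proof.* The density is proportional to $\Psi\tilde\Psi$, where $\Psi$ solves (8) from $F_-$ and $\tilde\Psi$ solves the time-reversed equation from $F_+$. Write
$$\Psi=e^{-\eta N\sum_iS(t,y_i)}u,\qquad \tilde\Psi=e^{\eta N\sum_iS(t,y_i)}\tilde u .$$
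Then $\Psi\tilde\Psi=u\tilde u$. With $\mathcal H=\sum_iH^{(i)}$, substitution gives
$$\eta\hbar\,Du=-\mathcal Hu,\quad u(t_-)=\Phi(t_-),\qquad \eta\hbar\,D\tilde u=\mathcal H\tilde u,\quad \tilde u(t_+)=\Phi(t_+).$$
Multiplying $u$ and $\tilde u$ by functions of $t$, we may subtract the ground-state energy from $\mathcal H$.

Let $h=C(Nz^m+z)$ bound $\|D\Phi\|$, and let $\kappa=c/\eta$ be a lower bound for $\gamma/(\eta\hbar)$. We may assume $s:=2h/\kappa\le1/2$, since otherwise the lemma is trivial. Put $a=\langle u,\Phi\rangle>0$ and $b=\|u-a\Phi\|$. Antisymmetry and the spectral gap give
$$|\partial_ta|=|\langle u-a\Phi,D\Phi\rangle|\le hb,\qquad \partial_t(a^2+b^2)\le-2\kappa b^2 .$$
Consequently $r=b^2/a^2$ satisfies
$$\partial_tr\le-2\kappa r+2h\sqrt r\,(1+r),\qquad r(t_-)=0 .$$
The right side is negative at $\sqrt r=s$. Thus $\|u/a-\Phi\|\le s$ at all times. Reversing time gives the same bound for $\tilde u/\tilde a$, where $\tilde a=\langle\tilde u,\Phi\rangle$.

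By Cauchy–Schwarz, $\|u\tilde u/(a\tilde a)-\Phi^2\|_1\le2s+s^2$. Normalizing at most doubles this error. ∎

### D. General walls and endpoints

Comparison with upper and lower walls was used for one path in [1], and stochastic monotonicity for many paths is proved in [12]. To control total variation, we need the stronger likelihood-ratio order. Vectors are ordered coordinatewise.

**Lemma 5.** Consider two ensembles with fixed, strictly ordered endpoints above continuous walls that agree at $\tau$. Suppose the wall and endpoints of the second lie weakly above those of the first. Let $p_1,p_2$ be their densities at $\tau$. Then $p_2/p_1$ is nondecreasing, and $p_1(O)\le p_2(O)$ for every increasing set $O$.

*Proof.* We use the four functions theorem [13, Theorem 2.1]: if nonnegative functions on $\mathbb R^n$ satisfy $f_1(a)f_2(b)\le f_3(a\wedge b)f_4(a\vee b)$ for all $a,b$, then $\int f_1\int f_2\le\int f_3\int f_4$.

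First impose the constraints, as weak inequalities, only on a finite time grid containing $t_-,\tau,t_+$. Each path weight is then a product of Gaussian increment densities and indicators. The increment densities are log-supermodular. The minimum of two allowed configurations is allowed in the first ensemble, and their maximum is allowed in the second. So the weights satisfy
$$\pi_1(A)\pi_2(B)\le\pi_1(A\wedge B)\pi_2(A\vee B).$$

Integrate over the positions at all interior grid times except $\tau$, using the theorem. Then refine the grid to a dense set. The weights converge, because touching without crossing has probability zero. This gives
$$p_1(\vec x)\,p_2(\vec y)\le p_1(\vec x\wedge\vec y)\,p_2(\vec x\vee\vec y).$$
Taking $\vec y\le\vec x$ proves the first claim. Applying the theorem to $(p_1\mathbf 1_O,\,p_2,\,p_1,\,p_2\mathbf 1_O)$ proves the second. ∎

*Proof of Theorem 1.* We first construct two smooth walls. Choose $I=[\tau-3\delta,\tau+3\delta]\subset(\tau/2,(1+\tau)/2)$ such that $g$ is smooth with $k>0$ near $I$. Choose a smooth $0\le\rho\le1$, equal to $1$ for $|t-\tau|\le\delta$ and to $0$ for $|t-\tau|\ge2\delta$. For $\beta>0$, let $g_\beta$ have the value and slope of $g$ at $\tau$, and
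$$-g_\beta''=\rho k+\beta(1-\rho).$$
Then $g_\beta$ is smooth on $[0,1]$, has negative second derivative, and equals $g$ near $\tau$.

If $\beta\le\frac12\min_Ik$, then $g_\beta-g$ is convex and nonnegative on $I$. At the ends of $I$ it is at least some $c>0$ independent of $\beta$, and its outward slopes are nonnegative. Concavity of $g$ then gives $g_\beta-g\ge c-\beta/2$ outside $I$.

If $\beta\ge\max_Ik$, then $g_\beta\le g$ on $I$. Moreover, $g_\beta\to-\infty$ uniformly outside $I$ as $\beta\to\infty$.

A small and a large value of $\beta$ therefore give walls $g^\pm$ and a constant $\varepsilon_0>0$ with
$$g^-\le g\le g^+\ \text{ on }[0,1],\qquad g^-+\varepsilon_0\le g\le g^+-\varepsilon_0\ \text{ outside }I .$$

Let $R^\pm$ be the laws at $\tau$ of the prepared ensembles above $Wg^\pm$. By the locality in Lemma 1, they have the same state $\Phi(\tau)$. Lemma 4, Eq. (9) and Lemma 2(d) give
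$$d(R^\pm,R_m)\le C\epsilon_*,\qquad \epsilon_*=N\eta^{2m}+\eta^3. \tag{11}$$

Every endpoint of the upper ensemble lies above all the original endpoints at the same time. By Lemma 5 and averaging over the upper endpoints, $R^+/R$ is nondecreasing. So $O=\{R^+>R\}$ is an increasing set.

The endpoints of the lower ensemble lie below the original wall unless $y_N(t_-)$ or $y_N(t_+)$ exceeds $\varepsilon_0/z$. By Lemmas 4 and 2(b), this has probability at most $C\epsilon_*+CNe^{-2\varepsilon_0/z}\le C\epsilon_*$. Lemma 5 thus gives $R^-(O)\le R(O)+C\epsilon_*$. Therefore
$$d(R,R^+)=R^+(O)-R(O)\le d(R^+,R^-)+C\epsilon_* .$$
Together with (11), this proves the theorem. ∎

## IV. Determinantal structure and large-$N$ behavior

### A. Matrix elements at the Fermi level

In the variable $y$, the law $R_m$ is determinantal with kernel $\sum_{j\le N}\psi_j(y)\psi_j(\tilde y)$. Near the Fermi level, multiplication operators become Toeplitz matrices. Deleporte and Lambert [14] used this principle to prove a central limit theorem for free fermions on the line. We need a version with a hard wall and a varying potential, and prove it directly.

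**Lemma 6.** Let $N\to\infty$ and $\eta\to0$. For fixed integers $i,j$ and a fixed polynomial $f$, uniformly over admissible potentials,
$$\frac{E_{N+i}-E_{N+j}}\hbar\to\omega(i-j),\qquad f_{N+i,N+j}\to\hat f(i-j).$$
Moreover, for any $f$ with $f'=O_*(1)$ and any fixed $K$,
$$\limsup\sum_{j\le N<l,\ l-j>2K}f_{lj}^2\le C/K. \tag{12}$$

*Proof.* Lemma 2(a) gives $E_{N+i}\to\mu_0$ and the first limit. In the sum (12) we therefore have $E_l-E_j\ge cK\hbar$ for large $N$, so Lemma 2(c) proves (12).

Now let the indices $i,j$ stay within a bounded distance of $N$. The identity $[H,y]=-\hbar^2\partial_y$ gives $(E_i-E_j)y_{ij}=-\hbar^2\langle\psi_i,\psi_j'\rangle$. Differentiating the equation for $\psi_j$ and pairing with $\psi_i$ then gives
$$(E_i-E_j)^2y_{ij}=\hbar^2\Big[(V')_{ij}-\frac{\hbar^2}2\psi_i'(0)\psi_j'(0)\Big].$$
For $i\ne j$, the bracket is $-k+O(\eta)$ by (6). Hence, for $n=i-j\neq0$,
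$$y_{ij}\to-\frac{k}{\omega^2n^2}=-\frac{2L}{\pi^2n^2}=\hat y(n).$$
The virial identity $\hbar^2\|\psi_i'\|^2=(yV')_{ii}$ gives $E_i=\frac32k\,y_{ii}(1+O(\eta))$. Thus $y_{ii}\to2L/3=\hat y(0)$.

For higher powers, use $(y^{p+1})_{ij}=\sum_ly_{il}(y^p)_{lj}$. We have
$$\sum_l(E_l-E_i)^2y_{il}^2=\hbar^4\|\psi_i'\|^2\le C\hbar^2,\qquad \sum_l(y^p)_{lj}^2\le C .$$
By Cauchy–Schwarz, the terms with $|l-i|>K$ contribute $O(1/K)$ in the limit. By induction the sum converges to the convolution of the Fourier coefficients, which is $\widehat{y^{p+1}}(i-j)$. ∎

### B. Crossover regime: proof of Theorem 2

The polynomial $P_m$ is nonzero and vanishes at $0$, so it is not constant. Hence $\hat P_m(n_0)\ne0$ for some $n_0\ge1$, and $c_m>0$.

By passing to subsequences, assume $Nz^m\to\lambda\in[0,\infty]$. The case $\lambda=0$ follows from Theorem 1. In the other cases $N\to\infty$, because $\eta\le W^{-\varepsilon/3}\to0$.

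Choose $M>m$ with $Nz^M\to0$. By Theorem 1 we may replace $R$ by $R_M$. Write $V_M=V_m+z^mU$, where $U=P_m+O_*(z)$. For $|\theta|\le1$, let $\Phi_\theta$ be the ground state for the admissible potential $V_m+\theta z^mU$, and put $p_\theta=\Phi_\theta^2$. We must find the limit of $d(p_0,p_1)$.

**The case $\lambda=\infty$.** By (4), (5) and Lemma 6, keeping only the pair $(l,j)=(N+n_0,N)$,
$$-\partial_\theta\,\mathbb E_\theta\sum_iU(y_i)=2z^m\sum_{j\le N<l}\frac{U_{lj}^2}{E_l-E_j}\ge cNz^m\to\infty .$$
The variance of this statistic is bounded under $p_0$ and $p_1$, by Lemma 2(c). Chebyshev's inequality gives $d(p_0,p_1)\to1$.

**The case $0<\lambda<\infty$.** For $n\le N$, exactly $n$ pairs $j\le N<l$ have $l-j=n$. So (4), (5), the bound $\gamma\ge c\hbar$ and Lemma 6 give, uniformly in $\theta$,
$$\|\partial_\theta\Phi_\theta\|^2\to s^2:=\frac{\lambda^2}{\omega^2}\sum_{n\ge1}\frac{\hat P_m(n)^2}{n}.$$
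In the same way, for a polynomial $f$ and $F=\sum_if(y_i)$,
$$\big\|\partial_\theta\Phi_\theta-(F-\mathbb E_\theta F)\Phi_\theta\big\|^2\to\sum_{n\ge1}n\Big(\hat f(n)+\frac{\lambda\hat P_m(n)}{\omega n}\Big)^2. \tag{13}$$

The right side can be made arbitrarily small. Indeed, for $y=Y(\varphi)$,
$$\cos n\varphi=(-1)^n\cos\big(n\pi\sqrt{1-y/L}\big)$$
is an entire function of $y$. Its Taylor polynomials converge in $C^1[0,L]$, and hence in the seminorm $(\sum_nn\hat f(n)^2)^{1/2}$.

A diagonal argument now provides polynomials $f$, depending on $W$, for which the left side of (13) tends to zero uniformly in $\theta$. Put $G=F-\mathbb E_0F$. Then, uniformly in $\theta$,
$$\operatorname{Var}_\theta G\to s^2,\qquad \partial_\theta\mathbb E_\theta G=2\langle\partial_\theta\Phi_\theta,(F-\mathbb E_\theta F)\Phi_\theta\rangle\to2s^2 .$$
Thus $\mathbb E_\theta G\to2s^2\theta$, and Cauchy–Schwarz gives
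$$\|\partial_\theta p_\theta-(2G-4s^2\theta)p_\theta\|_1\to0 .$$
Multiply by $e^{-2\theta G+2s^2\theta^2}$ and integrate in $\theta$. For every fixed $K$ we obtain
$$\int_{|G|\le K}\big|p_\theta-e^{2\theta G-2s^2\theta^2}p_0\big|\to0. \tag{14}$$
Also $p_\theta(|G|>K)\le C/K^2$, by Chebyshev's inequality.

As in Johansson's method [15], the tilt identifies the law of $G$. By (14) and the tail bound, any subsequential limit $G_\infty$ under $p_0$ satisfies $\mathbb Ee^{2\theta G_\infty}=e^{2s^2\theta^2}$ for $|\theta|\le1$. It is therefore a centered Gaussian of variance $s^2$. Taking $\theta=1$ in (14) and then $K\to\infty$ gives
$$d(p_0,p_1)\to\tfrac12\,\mathbb E\big|e^{2G_\infty-2s^2}-1\big|=\operatorname{erf}(s/\sqrt2)=\operatorname{erf}(c_m\lambda).$$

Finally, (2) gives $P_1=-\ell''y^2/(2\ell)$. Integration by parts gives $\widehat{y^2}(n)=-24L^2/(\pi n)^4$ for $n\ge1$. Substituting $L=\frac12(3\pi)^{2/3}\ell$ and $\omega=\pi(3\pi)^{-1/3}\ell^{-2}$ yields (3). ∎

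### C. Soft edge: proof of Theorem 3

We use convergence of spectral projections, following Bornemann [16]. By Theorem 1 it suffices to work under $R_m$.

Let $H$ have potential $V_m$. Lemma 3 for the wall $g^+$, together with (9) and Lemma 2(d), gives
$$E_N=\mu(\tau)+O(\hbar+z^m)=V_m(L_m)+O(\hbar).$$
Put $b=(\hbar^2/2k)^{1/3}$ and $y=L_m+b\xi$. Note that $Wzb=(2Wk)^{-1/3}$. The operator $(H-E_N)/(kb)$ becomes
$$B=-\partial_\xi^2+Q(\xi),\qquad Q(\xi)=(1+O(\eta))\xi+O(\hbar^{1/3}),$$
on $(-L_m/b,\infty)$. Extend $B$ by zero on the complementary half-line.

On $C_c^\infty(\mathbb R)$, the operators $B$ converge to $B_\infty=-\partial_\xi^2+\xi$. This space is a core for $B_\infty$, so the convergence holds in the strong resolvent sense. Let $J(E)=e^{2E}\mathbf 1_{E\le0}$. Since $B_\infty$ has no eigenvalues, $J(B)\to J(B_\infty)$ strongly.

Let $\Pi$ be multiplication by $\mathbf 1_{(s,\infty)}$, for a fixed $s\in\mathbb R$. By the Feynman–Kac formula, the kernel of $\Pi e^{-B}$ converges pointwise to that of $\Pi e^{-B_\infty}$. For large $W$ we have $Q\ge q-1$, where $q(\xi)=\min(\xi/2,2\xi)$. Since $q$ is $2$-Lipschitz, the same formula gives
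$$0\le(\Pi e^{-B})(\xi,\tilde\xi)\le C\,\mathbf 1_{\xi>s}\exp\Big(-\tfrac14(\xi-\tilde\xi)^2+2|\xi-\tilde\xi|-q(\xi)\Big).$$
This bound is square integrable, so the convergence holds in Hilbert–Schmidt norm. It follows that
$$\Pi\,\mathbf 1_{B\le0}\,\Pi=(\Pi e^{-B})\,J(B)\,(\Pi e^{-B})^*$$
converges in trace norm. Its limit is the restriction to $(s,\infty)$ of the Airy kernel $\int_0^\infty\operatorname{Ai}(\xi+u)\operatorname{Ai}(\tilde\xi+u)\,du$. Hence
$$\mathbb P(\xi_N\le s)=\det\big(1-\Pi\,\mathbf 1_{B\le0}\,\Pi\big)$$
converges to the GUE Tracy–Widom distribution function [17].

For the last assertion, apply this result with some $m\ge2$. By (2),
$$L_m-L=z\,\frac{w_1(\tau,L)}k+O(z^2)=\frac{7\ell''L^2}{30\,\ell k}\,z+O(z^2).$$
If $\ell''\ne0$, the two centerings differ on the fluctuation scale by a quantity of exact order $W^{4/3}z^2=(N/W)^{4/3}$. This tends to zero if and only if $N=o(W)$. ∎

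## V. Conclusion

For a concave wall that is smooth and curved at the observation time, the one-time law is asymptotically a free-fermion ground-state law throughout the range $N\le W^{2-\varepsilon}$. When $\ell''(\tau)\ne0$, the linear potential has two distinct limits of validity. It describes the complete configuration for $N\ll W^{4/5}$, and it locates the top particle to within its fluctuations for $N\ll W$.

We have not treated $N=W^{2-o(1)}$, where a fixed truncation of (1) no longer suffices for our estimates. Reaching $N\asymp W^2$ by this method would call for exact solutions of the Euler equations with a free boundary. The corresponding sharp thresholds for the joint law at several times are also left open.
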